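# Note on diffusion limits of degenerate log-concave data augmentation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The data augmentation (DA) procedure is a Markov chain Monte Carlo method for a model $p(x|\theta)$ that is the margin of a more convenient model $p(x,y|\theta)$. Given observations $x_n=(x^1,\dots,x^n)$, it repeats

$$\textbf{simulate } y_n\sim p(dy_n|x_n,\theta),\qquad \textbf{simulate } \theta\sim p(d\theta|x_n,y_n). \tag{1}$$

When both models are regular and $n$ is large, the chain is close to a Gaussian autoregression (Sahu and Roberts [18]). Otherwise its steps may be much shorter than the width of the posterior distribution. This is the local degeneracy of Kamatani [11].

Kamatani [12] worked out one degenerate case, a probit model which after reparametrization reads

$$y\sim U(0,1),\qquad x=1_{\{y\le\theta\}}. \tag{2}$$

By computing the moments of one step, he showed that the localized chain, sped up by the factor $n$, converges to an Ornstein–Uhlenbeck process. In [10, Section 4.3] he suggested that diffusion limits hold more widely, and proposed to estimate the time scale from the variance of one step.

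We ask which property of (2) produces the diffusion. Short steps are not enough. If the latent variable is uninformative with a small probability, the limit can have jumps. If the law of a step oscillates with its starting point, the variance of one step need not give the limiting coefficient. Our answer is that joint log-concavity in $(\theta,y)$ excludes both phenomena.

- Consider any sequence of jointly log-concave DA procedures with a parameter of fixed dimension and latent variables of arbitrary dimension. Suppose that the localized posteriors converge to a law of full support, and that the steps vanish at the same rate in all directions. Then every subsequence has a further subsequence with a diffusion limit. Its coefficient is continuous, positive definite, and equal to half the limiting second moment of a rescaled step (Theorem 2). For a scalar parameter the requirement of a common rate is automatic.
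- The coefficient need not be constant, even if the posterior is normal (Proposition 7).
- For i.i.d. observations from a regular model, suppose that the log-concave augmented model satisfies an integrability condition and has a support that moves with the parameter. Then the whole sequence converges, on the time scale $n$, to an Ornstein–Uhlenbeck process (Theorem 8).

The diffusion limits in [10, 12] concern particular models whose steps can be computed. Recent general results give bounds on convergence rates rather than limit processes. Examples are Ascolani, Lavenant and Zanella [2] for log-concave Gibbs samplers, Ascolani and Zanella [3] for probit regression, and Andrieu and Power [1] for comparisons with the Langevin diffusion. Limits of non-regular likelihood ratios are classical under explicit assumptions on the singularities (Ibragimov and Has'minskii [8], Hirano and Porter [7]). Theorem 2 makes no such assumption.

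We borrow Hellinger transforms from Le Cam [13], and the use of Dirichlet forms for scaling limits of samplers from Zanella, Bédard and Kendall [20]. The passage from difference quotients to gradients follows the idea of Bourgain, Brezis and Mironescu [4]. The main new observation is that the Hellinger transforms of the local likelihood ratio, multiplied by the posterior density, are log-concave functions of the starting point. Consequently they cannot oscillate.

## 2 Key properties

In this section the observations are fixed and $h\in\mathbf R^k$ is the localized parameter, for example $h=\sqrt n(\theta-\hat\theta_n)$. Let $q_n(h,y)$ be a probability density on $\mathbf R^k\times\mathbf R^{N_n}$, and put $\pi_n(h)=\int q_n(h,y)dy$. Let $h_0,h_1,\dots$ be the stationary DA chain of $q_n$. Its transition operator $K_n$ is self-adjoint on $L^2(\pi_n)$ with spectrum in $[0,1]$. Put

$$\Gamma_n=\tfrac12\,\mathbb E[(h_1-h_0)(h_1-h_0)^\top].$$

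We assume the following.

1. Each $q_n$ is log-concave.
2. $\pi_n$ converges weakly to a probability measure whose support is $\mathbf R^k$.

We often use Prékopa's theorem [16]: if $f(s,t)$ is log-concave, so is $\int f(s,t)dt$. Under conditions 1 and 2, the limit has a positive continuous density $\pi$, the $\pi_n$ are uniformly bounded, and $\pi_n\to\pi$ in $L^1$ and locally uniformly (Cule and Samworth [5]). We also use the fact that a locally bounded family of concave functions is locally equi-Lipschitz [17, Section 10]. In particular this applies to $\log\pi_n$ on each compact set, for large $n$.

The order of degeneracy in [12] is an upper bound for the size of a step. We need its two-sided version.

**Definition 1 (Exact order of degeneracy)**
A sequence $d_n\to\infty$ is an exact order of degeneracy if $d_n(h_1-h_0)$ is tight and none of its limit laws is carried by a proper linear subspace.

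Let $a(h)$ be a continuous positive definite matrix function with $\int\operatorname{tr}a\,\pi\,dh<\infty$. Define

$$\mathcal E(f)=\int\nabla f^\top a\nabla f\ \pi\,dh,\qquad \mathcal D=\{f\in L^2(\pi)\cap H^1_{\rm loc}:\mathcal E(f)<\infty\}.$$

This is a closed Dirichlet form with $\mathcal E(1)=0$. The space $C_c^\infty$ is dense in $\mathcal D$. To see this, truncate $f$, multiply it by a cutoff $\chi(h/R)$, and mollify; the gradient of the cutoff contributes $O(R^{-2}\int\operatorname{tr}a\,\pi\,dh)$ to the energy.

We call the stationary Markov process of this form [6] the *diffusion with coefficient $a$*, and write $T_t$ for its semigroup. Its generator is $\pi^{-1}\operatorname{div}(\pi a\nabla\,\cdot)$ in the weak sense.

**Theorem 2**
*Assume conditions 1 and 2, and let $d_n$ be an exact order of degeneracy. Every subsequence has a further subsequence along which the following hold.*

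*(i) The functions*
$$a_n(h)=\tfrac12d_n^2\,\mathbb E[(h_1-h_0)(h_1-h_0)^\top|h_0=h]$$
*converge locally uniformly to a continuous positive definite function $a$, and $d_n^2\Gamma_n\to\int a\,\pi\,dh$, which is finite.*

*(ii) The process $X_n(t)=h_{[d_n^2t]}$ converges in law, in the Skorohod space, to the diffusion with coefficient $a$. The limit has continuous paths.*

One step of the chain draws a random log-concave function and then samples from it. We first study such functions.

**Lemma 3**
*Let $Z$ be a random log-concave function on $\mathbf R^k$ with $Z(0)=1$. Suppose that*

$$1-L|u|\le\mathbb E\min\{1,Z(u)\}\le Le^{-|u|/L}\qquad(u\in\mathbf R^k). \tag{3}$$

*Then $0<\int Z<\infty$ almost surely, and the laws of all such $Z$ form a tight family on $L^1\setminus\{0\}$. The density $w(u)=\mathbb E[Z(u)/\int Z]$ satisfies*

$$\int|u|^4w(u)du\le C,\qquad w(u)\ge1/C\quad(|u|\le1/C),$$

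*where $C$ depends only on $k$ and $L$.*

**Proof** Let $D$ be the convex set $\{Z\ge1/e\}$, let $R=\sup_{u\in D}|u|$, and let $O$ be the unit ball of $\ell^1$. By (3),

$$\mathbb P(u\notin D)\le2L|u|,\qquad \mathbb P(u\in D)\le eLe^{-|u|/L}.$$

Testing the $2k$ vertices gives $\mathbb P(\epsilon O\not\subset D)\le4kL\epsilon$.

Let $\epsilon\le1$ and $t\ge2$. If $\epsilon O\subset D$ and $R>t$, then $D$ contains $(v+\epsilon O)/2$ for some $|v|>t$. This set lies in $\{|u|\ge t/4\}$ and has volume of order $\epsilon^k$. Markov's inequality gives

$$\mathbb P(R>t)\le4kL\epsilon+C\epsilon^{-k}e^{-t/(8L)}.$$

Taking $\epsilon=e^{-t/(16kL)}$ shows that $R$ has an exponential tail.

On the event $\{\epsilon O\subset D,\ R\le t\}$, concavity of $\log Z$ along lines through the origin gives

$$e^{-1}1_{\epsilon O}(u)\le Z(u)\le e^{\|u\|_1/\epsilon},\qquad Z(u)\le e^{-|u|/(2t)}\quad(|u|\ge2t).$$

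By the selection theorem for convex functions and dominated convergence, the log-concave functions obeying these bounds are relatively compact in $L^1\setminus\{0\}$. This proves tightness. Choosing $\epsilon$ and $t$ so that the event has probability at least $1/2$ gives the lower bound on $w$.

Finally, suppose that the ray in the direction $\omega$ leaves $D$ at distance $\rho\le R$. Then $Z(r\omega)\ge1/e$ for $r<\rho$, and $Z(r\omega)\le e^{-r/\rho}$ for $r>\rho$. Hence

$$\int_0^\infty r^{k+3}Z(r\omega)dr\le C\rho^4\int_0^\infty r^{k-1}Z(r\omega)dr.$$

So $\int|u|^4Z\le CR^4\int Z$, and $\mathbb ER^4\le C$ completes the proof. ∎

The next lemma concerns a single density, so we drop the index $n$.

**Lemma 4**
*Let $q$ be a log-concave probability density, and put*
$$m(v)=\iint\min\{q(h,y),q(h+v,y)\}\,dh\,dy.$$
*There are a norm $\|\cdot\|$ on $\mathbf R^k$ and a constant $C$, depending only on $k$, such that*

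$$1-\|v\|\le m(v)\le e^{-\|v\|},\qquad C^{-1}\|v\|^2\le v^\top\Gamma^{-1}v\le C\|v\|^2, \tag{4}$$

$$\mathbb E|\Gamma^{-1/2}(h_1-h_0)|^4\le C. \tag{5}$$

**Proof** The function $m$ is even and continuous, with $m(0)=1$. It is log-concave by Prékopa's theorem. Therefore

$$\|v\|=\lim_{\epsilon\downarrow0}-\epsilon^{-1}\log m(\epsilon v)$$

is a seminorm, and $m(v)\le e^{-\|v\|}$. The function $1-m(v)$ is half the $L^1$ distance between $q$ and its translate, so it is subadditive. Thus $1-m(v)\le j(1-m(v/j))\to\|v\|$ as $j\to\infty$. Since $m$ vanishes at infinity, $\|\cdot\|$ is a norm.

By John's theorem there is a matrix $B$ with $|u|\le\|Bu\|\le\sqrt k|u|$. Let $(h,y)\sim q$ and $Z(u)=q(h+Bu,y)/q(h,y)$. Then $\mathbb E\min\{1,Z(u)\}=m(Bu)$, so (3) holds with $L=\sqrt k$.

The density $w$ of Lemma 3 is the density of $B^{-1}(h_1-h_0)$. This vector therefore has a bounded fourth moment, and $\Gamma$ lies between two constant multiples of $BB^\top$. The claims follow. ∎

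By (5) and the Paley–Zygmund inequality, $d_n\to\infty$ is an exact order if and only if

$$C^{-1}I\preceq d_n^2\Gamma_n\preceq CI\quad\text{for some }C. \tag{6}$$

In particular, if $k=1$ and $h_1-h_0\to0$ in probability, then $d_n=\Gamma_n^{-1/2}$ is always an exact order.

We identify limit laws through smoothed Hellinger transforms. Let $\phi$ be the standard normal density on $\mathbf R^k$. Let $\mathcal F$ be the countable family of functionals

$$F(Z)=\prod_{j=1}^l\int\phi(u-c_j)Z(u)^{\alpha_j}du,$$

where $l\ge1$, $c_j\in\mathbf Q^k$, and the $\alpha_j$ are positive rationals with $\alpha:=\sum_j\alpha_j<1$. Each $F$ is continuous on the nonnegative functions in $L^1$, and is positive except at $Z=0$. By Jensen's inequality and the inequality of arithmetic and geometric means,

$$F(Z)^{1/\alpha}\le\sum_j\frac{\alpha_j}{\alpha}\int\phi(u-c_j)Z(u)du. \tag{7}$$

**Lemma 5**
*Among random nonnegative elements $Z$ of $L^1$ with $\sup_c\mathbb E\int\phi(u-c)Z(u)du<\infty$, the numbers $\mathbb EF(Z)$, $F\in\mathcal F$, determine the law of $Z$.*

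**Proof** Gaussian convolution is injective on tempered measures. Hence these numbers determine $\mathbb E\prod_jZ(u_j)^{\alpha_j}$ for almost every $(u_1,\dots,u_l)$.

As a function of $(\alpha_j)$ in the open simplex, this is the Laplace transform of the law of $(\log Z(u_j))_j$, restricted to the event that every $Z(u_j)$ is positive. It therefore determines $\mathbb E\prod_j\min\{Z(u_j),M\}$ for each $M$.

We thus know the joint moments of the bounded variables $\int\varphi\min\{Z,M\}du$, $\varphi\in C_c$. Letting $M\to\infty$ gives the law of $Z$. ∎

For $h$ with $\pi_n(h)>0$, draw $y$ from $q_n(h,\cdot)/\pi_n(h)$ and define

$$Z_{n,h}(u)=\frac{q_n(h+u/d_n,y)}{q_n(h,y)},\qquad w_n(h,u)=\mathbb E\Big[\frac{Z_{n,h}(u)}{\int Z_{n,h}}\Big].$$

Then $w_n(h,\cdot)$ is the density of $d_n(h_1-h_0)$ given $h_0=h$.

**Proposition 6**
*Make the assumptions of Theorem 2. For each compact set $S$, the functions $Z_{n,h}$ satisfy (3) with one constant $L$, for all $h\in S$ and all large $n$.*

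*Moreover, every subsequence has a further subsequence with the following property. There are laws $Q_h$ on $L^1\setminus\{0\}$ such that the law of $Z_{n,h^n}$ converges to $Q_h$, and $\mathbb EF(Z_{n,h^n})\to\int FdQ_h$ for every $F\in\mathcal F$, whenever $h^n\to h$.*

**Proof** Put

$$M_n(h,u)=\int\min\{q_n(h,y),q_n(h+u/d_n,y)\}dy=\pi_n(h)\,\mathbb E\min\{1,Z_{n,h}(u)\}.$$

This function is log-concave in $(h,u)$, and $M_n(h,u)\le M_n(h,0)=\pi_n(h)$. By (4) and (6), there is a constant $L_0$ with

$$1-L_0|u|\le\int M_n(h,u)dh\le e^{-|u|/L_0}. \tag{8}$$

Let $|u|=1/(2L_0)$. By (8) and the tightness of $\pi_n$, there is a point $s$ with $|s|\le C$ and $M_n(s,u)\ge1/C$. For $h\in S$ and $0<t\le1/2$, write $h=(1-t)h'+ts$. Then $|h'-h|\le Ct$, and

$$\log M_n(h,tu)\ge(1-t)\log\pi_n(h')+t\log M_n(s,u)\ge\log\pi_n(h)-Ct.$$

This gives the lower bound in (3).

For the upper bound, integrate the inequality

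$$M_n(h,u)^{1/2}\pi_n(s)^{1/2}\le M_n\big((h+s)/2,\,u/2\big)$$

over $s$. Using (8) and $\int\pi_n^{1/2}\ge(\sup\pi_n)^{-1/2}$, we get $M_n(h,u)\le4^k(\sup\pi_n)e^{-|u|/L_0}$. The first claim follows.

By Lemma 3, the laws of $Z_{n,h}$, $h\in S$, are tight on $L^1\setminus\{0\}$. Also

$$\mathbb EZ_{n,h}(u)\le\pi_n(h+u/d_n)/\pi_n(h)\le C.$$

Hence, for $F\in\mathcal F$, the variables $F(Z_{n,h})$ are uniformly integrable by (7), and their means are bounded away from $0$ and $\infty$ on $S$. Now

$$\pi_n(h)\,\mathbb EF(Z_{n,h})=\int q_n(h,y)^{1-\alpha}\prod_{j=1}^l\phi(u_j-c_j)\,q_n(h+u_j/d_n,y)^{\alpha_j}\,du_1\cdots du_l\,dy. \tag{9}$$

The integrand is log-concave in all its variables, so (9) is log-concave in $h$. The logarithms of (9) are thus concave and locally bounded, and hence locally equi-Lipschitz.

A diagonal argument gives a subsequence along which $\mathbb EF(Z_{n,h})$ converges locally uniformly for every $F\in\mathcal F$. If $h^n\to h$, all limit laws of $Z_{n,h^n}$ then give the same integral to each $F$. They satisfy the moment condition of Lemma 5 by Fatou's lemma. So they coincide, and depend only on $h$. ∎

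**Proof of Theorem 2** We work along the subsequence of Proposition 6.

*Step 1. The coefficient.* Let $w(h,\cdot)$ be the mean of $Z/\int Z$ under $Q_h$, and put

$$a(h)=\tfrac12\int uu^\top w(h,u)du.$$

This matrix is positive definite because $w(h,\cdot)$ is a density. The map $Z\mapsto Z/\int Z$ is bounded and continuous into $L^1$. Hence $w_n(h^n,\cdot)\to w(h,\cdot)$ in $L^1$ whenever $h^n\to h$.

The fourth moments are locally bounded by Lemma 3, so $a_n(h^n)\to a(h)$. Therefore $a$ is continuous and the convergence is locally uniform. By dominated convergence, $\pi_nw_n\to\pi w$ in $L^1(dh\,du)$. With (5) and (6), this improves to

$$\iint(1+|u|^2)\,|\pi_nw_n-\pi w|\,dh\,du\to0. \tag{10}$$

This proves (i).

*Step 2. Resolvents.* Put $A_n=d_n^2(I-K_n)$ and $\nabla_nf(h,u)=d_n\{f(h+u/d_n)-f(h)\}$. Fix $\lambda>0$ and a bounded Borel function $g$. Let $f_n=(\lambda+A_n)^{-1}g$, extended by zero where $\pi_n=0$. Then $|f_n|\le\|g\|_\infty/\lambda$, and for bounded $\varphi$,

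$$\lambda\int f_n\varphi\,\pi_n+\frac12\iint\nabla_nf_n\,\nabla_n\varphi\ \pi_nw_n=\int g\varphi\,\pi_n. \tag{11}$$

Taking $\varphi=f_n$ shows that $\xi_n=(\pi_nw_n)^{1/2}\nabla_nf_n$ is bounded in $L^2(dh\,du)$.

We claim that $\nabla_nf_n$ is bounded in $L^2_{\rm loc}(dh\,du)$. Fix $R$. By Proposition 6 and Lemma 3, there is $c>0$ with $\pi_nw_n\ge c$ on $\{|h|\le R+1,\ |u|\le c\}$ for large $n$. Splitting an increment into $j$ equal increments gives, for large $n$,

$$\int_{|h|\le R}\int_{|u|\le jc}(\nabla_nf_n)^2\le j^{k+2}\int_{|h|\le R+1}\int_{|u|\le c}(\nabla_nf_n)^2.$$

This proves the claim.

Pass to a subsequence along which $f_n\to f$ weakly-$*$ in $L^\infty$, $\xi_n\to\xi$ weakly in $L^2$, and $\nabla_nf_n$ converges weakly in $L^2_{\rm loc}$. Moving the difference quotient onto a test function identifies the last limit as $u\cdot\nabla f(h)$. In particular $f\in H^1_{\rm loc}$.

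By (10), $(\pi_nw_n)^{1/2}\to(\pi w)^{1/2}$ strongly in $L^2$. Thus $\xi=(\pi w)^{1/2}u\cdot\nabla f$ and $\mathcal E(f)=\|\xi\|_2^2/2<\infty$. So $f\in\mathcal D$.

For $\varphi\in C_c^\infty$, (10) also gives $(\pi_nw_n)^{1/2}\nabla_n\varphi\to(\pi w)^{1/2}u\cdot\nabla\varphi$ strongly in $L^2$. The limit of (11) is therefore

$$\lambda\int f\varphi\,\pi+\mathcal E(f,\varphi)=\int g\varphi\,\pi.$$

Since $C_c^\infty$ is dense in $\mathcal D$, we have $f=(\lambda+A)^{-1}g$, where $-A$ is the generator of $T_t$. The limit does not depend on the last subsequence, and so

$$\langle g,(\lambda+A_n)^{-1}g\rangle_{\pi_n}\to\langle g,(\lambda+A)^{-1}g\rangle_\pi. \tag{12}$$

*Step 3. Finite-dimensional distributions.* Let $\nu_n$ and $\nu$ be the spectral measures of $g$ for $A_n$ and $A$. Their Stieltjes transforms converge by (12), and their total masses converge. Hence $\nu_n\to\nu$ weakly. Since $\nu_n$ is carried by $[0,d_n^2]$, for $m_n/d_n^2\to t$ we obtain

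$$\langle g,K_n^{m_n}g\rangle_{\pi_n}=\int(1-s/d_n^2)^{m_n}\nu_n(ds)\to\langle g,T_tg\rangle_\pi.$$

This holds for all bounded $g$. Polarizing and expanding the square gives $\|K_n^{m_n}g-T_tg\|_{L^2(\pi_n)}\to0$. The Markov property and induction on the number of time points now give convergence of the finite-dimensional distributions.

*Step 4. Tightness.* We use the forward–backward martingale decomposition of Lyons and Zheng [14], in the discrete form of [15]. Put

$$\zeta_j=h_{j+1}-\mathbb E[h_{j+1}|h_j],\qquad \zeta_j'=h_{j-1}-\mathbb E[h_{j-1}|h_j].$$

These are martingale differences forward and backward in time, respectively. By reversibility $\zeta_j-\zeta_j'=h_{j+1}-h_{j-1}$, so

$$2(h_m-h_0)=\sum_{j=1}^{m-1}(\zeta_j-\zeta_j')+(h_m-h_{m-1})+(h_1-h_0).$$

Burkholder's inequality, (5) and (6) yield $\mathbb E|h_m-h_0|^4\le Cm^2d_n^{-4}$. By Kolmogorov's criterion, the polygonal interpolations of $X_n$ are tight in the space of continuous paths. The largest step up to time $t$ has fourth moment $O(d_n^{-2})$, so the interpolation error vanishes. This proves (ii). ∎

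The limit is ergodic, because $\mathcal E$ vanishes only on constants. By [10, Lemma 2.4], $d_n^2$ is therefore an order of local weak consistency. The next result shows that many coefficients occur.

**Proposition 7**
*Let $(h,z)$ have a log-concave density $\rho$ on $\mathbf R^k\times\mathbf R^k$ whose first margin $\pi$ is positive. Let $d_n\to\infty$, and let $q_n$ be the density of $(h,h+z/d_n)$. Then the conclusions of Theorem 2 hold along the whole sequence, with $a(h)=\operatorname{Cov}(z|h)$.*

**Proof** Here $Z_{n,h}(u)=\rho(h+u/d_n,z-u)/\rho(h,z)$. This converges for almost every $u$ to $\rho(h,z-u)/\rho(h,z)$. The convergence also holds in $L^1$, because $\rho$ has an exponential envelope.

Hence $w_n(h,\cdot)$ converges to the density of $z-z'$, where $z$ and $z'$ are conditionally independent copies given $h$. So $d_n$ is an exact order, and every subsequential coefficient equals $\operatorname{Cov}(z|h)$. ∎

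For example, let $h\sim N(0,1)$, and let $z$ have conditional density proportional to $\exp(-z^2/2+\epsilon\sin h\cos z)$. For small $\epsilon$ the joint density is log-concave, and

$$a(h)=1-\epsilon e^{-1/2}\sin h+O(\epsilon^2).$$

So a normal posterior does not force an Ornstein–Uhlenbeck limit. Alternating between two values of $\epsilon$ shows that subsequences are needed in Theorem 2.

## 3 An application

We return to (1). Let $\theta^*$ be drawn from a prior density $p(\theta)$ on an open convex set $\Theta\subset\mathbf R^k$. Given $\theta^*$, let $x^1,x^2,\dots$ be i.i.d. from $p(x|\theta^*)$. The chain $\theta_0,\theta_1,\dots$ is started from the posterior, independently of $\theta^*$ given $x_n$. Assume the following.

(a) The prior density is positive and log-concave on $\Theta$. For each $x$, the density $p(x,y|\theta)$ is log-concave in $(\theta,y)\in\Theta\times\mathbf R^N$.

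(b) For some estimator $\hat\theta_n$ and some positive definite $J(\theta)$, the posterior law of $\sqrt n(\theta-\hat\theta_n)$ is at total variation distance $o_{\mathbb P}(1)$ from $N(0,J(\theta^*)^{-1})$.

(c) For almost every $\theta$ there is $\eta>0$ such that
$$\mathbb E_\theta\log\frac{p(x|\theta)}{\int\inf_{|v|\le\eta}p(x,y|\theta+v)\,dy}<\infty.$$

(d) For almost every $\theta$ and every $v\ne0$, we have $\liminf_{\eta\downarrow0}\eta^{-1}H^2(\theta,\theta+\eta v)>0$, where
$$H^2(\theta,\theta')=1-\iint\sqrt{p(x,y|\theta)p(x,y|\theta')}\,dx\,dy.$$

Condition (b) is the Bernstein–von Mises theorem for the observed model [19, Chapter 10]. Condition (c) is automatic under (a) if $x$ takes finitely many values, each with positive probability for all $\theta$. Condition (d) is the sense in which the support moves. It holds if a shift of the parameter by $\eta v$ removes mass of order $\eta$ from the support of the augmented model.

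**Theorem 8**
*Assume (a)–(d). There is a positive definite matrix $a(\theta)$, defined for almost every $\theta$, such that*

$$\frac{n^2}2\,\mathbb E[(\theta_1-\theta_0)(\theta_1-\theta_0)^\top|x_n]\to a(\theta^*)\quad\text{in probability}.$$

*The conditional law of the process $\sqrt n(\theta_{[nt]}-\hat\theta_n)$ given $x_n$ converges weakly, in probability, to the law of the stationary solution of*

$$dX(t)=-a(\theta^*)J(\theta^*)X(t)\,dt+\{2a(\theta^*)\}^{1/2}dW(t). \tag{13}$$

**Proof** Let $q_n$ be the posterior density of $(h,y_n)$, where $h=\sqrt n(\theta-\hat\theta_n)$. It is log-concave by (a). Take $d_n=\sqrt n$, so that $Z_{n,h}(u)$ compares $\theta+u/n$ with $\theta$.

*Step 1. Hellinger transforms at a fixed parameter.* Fix $u_1,\dots,u_l$ and positive $\alpha_j$ with $\alpha=\sum_j\alpha_j<1$. Put

$$\psi_x(\eta)=-\log\frac{\int p(x,y|\theta)^{1-\alpha}\prod_jp(x,y|\theta+\eta u_j)^{\alpha_j}dy}{p(x|\theta)}.$$

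This function is convex in $\eta$ by Prékopa's theorem, and $\psi_x(0)=0$. For small $|\eta|$ it is integrable in $x$, by (c) and the inequality $\psi_x(\eta)\ge-\psi_x(-\eta)$.

The ratio $\psi_x(\eta)/\eta$ decreases to $\psi_x'(0+)$ as $\eta\downarrow0$. The law of large numbers and monotone convergence therefore give

$$\sum_{i=1}^n\psi_{x^i}(1/n)\to\kappa(\theta):=\mathbb E_\theta\psi_x'(0+)\qquad\mathbb P_\theta\text{-almost surely}.$$

Let $\Lambda_n(\theta)$ be the conditional mean of $\prod_jZ_{n,h}(u_j)^{\alpha_j}$ given $x_n$, at the point $h=\sqrt n(\theta-\hat\theta_n)$. By conditional independence of the latent variables,

$$\Lambda_n(\theta)=\prod_j\Big(\frac{p(\theta+u_j/n)}{p(\theta)}\Big)^{\alpha_j}\exp\Big(-\sum_{i=1}^n\psi_{x^i}(1/n)\Big).$$

Thus $\Lambda_n(\theta^*)\to\Lambda(\theta^*):=e^{-\kappa(\theta^*)}$ almost surely.

*Step 2. Independence of the starting point.* The pairs $(\theta_0,x_n)$ and $(\theta^*,x_n)$ have the same law. Hence $\Lambda_n(\theta_0)-\Lambda(\theta_0)\to0$ in probability.

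Both $\theta_0$ and $\theta^*$ have the prior law, and $\theta_0-\theta^*\to0$ in probability by (b). Lusin's theorem then gives $\Lambda(\theta_0)-\Lambda(\theta^*)\to0$ in probability.

Finally, $\mathbb E\Lambda_n(\theta_0)^{1/\alpha}\le1$ by Hölder's inequality, which gives uniform integrability. Therefore

$$\mathbb E|\Lambda_n(\theta_0)-\Lambda(\theta^*)|\to0, \tag{14}$$

and this expectation is at most $2$.

Integrate (14) in $u_1,\dots,u_l$ against $\prod_j\phi(u_j-c_j)$. For each $F\in\mathcal F$ we obtain a function $\Lambda_F$ such that

$$\int\big|\mathbb E[F(Z_{n,h})|x_n]-\Lambda_F(\theta^*)\big|\,\pi_n(h)\,dh\to0\quad\text{in probability}. \tag{15}$$

*Step 3. The exact order.* Take $l=1$, $\alpha_1=1/2$ and $u_1=u$, and write $\kappa(\theta,u)$ for $\kappa(\theta)$. It is a finite convex function of $u$, hence continuous. Since

$$H^2(\theta,\theta+\eta u)=\mathbb E_\theta[1-e^{-\psi_x(\eta)}]\le\mathbb E_\theta\psi_x(\eta),$$

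condition (d) gives $\kappa(\theta,u)>0$ for $u\ne0$. By (14),

$$b_n(u):=\iint\sqrt{q_n(h,y)\,q_n(h+u/\sqrt n,y)}\,dh\,dy\to e^{-\kappa(\theta^*,u)}\quad\text{in probability}. \tag{16}$$

Let $m_n$ and $\|\cdot\|_n$ be given by Lemma 4 for $q_n$. The Cauchy–Schwarz inequality gives $b_n(u)^2/2\le m_n(u/\sqrt n)\le b_n(u)$. So, by (4),

$$1-b_n(u)\le\|u/\sqrt n\|_n\le\log\{2/b_n(u)^2\}. \tag{17}$$

From any subsequence, extract one along which (b), (15) for all $F$, and (16) for all rational $u$ hold almost surely. Fix an outcome for which they hold.

By (17), the norms $u\mapsto\|u/\sqrt n\|_n$ are equi-Lipschitz. Each of their limits is at least $1-e^{-\kappa(\theta^*,u)}$, first for rational $u$ and then for all $u$. Each limit is therefore a norm. Now (4) gives (6), so $\sqrt n$ is an exact order.

*Step 4. Conclusion.* For this outcome, Theorem 2 and Proposition 6 apply with $\pi=N(0,J(\theta^*)^{-1})$. By (15), every subsequential family $Q_h$ satisfies

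$$\int FdQ_h=\Lambda_F(\theta^*)\qquad(F\in\mathcal F,\ h\in\mathbf R^k).$$

By Lemma 5, $Q_h$ depends only on $\theta^*$, and not on $h$ or on the subsequence. The coefficient is therefore a constant $a(\theta^*)$, and the diffusion is (13). The subsequence criterion for convergence in probability completes the proof. ∎

The theorem covers the non-centered log-concave augmentations of regular categorical models. Let $y$ have a fixed log-concave density, and let $x=G(\theta,y)$ take finitely many values, each with positive probability for all $\theta$. Suppose that each set $\{(\theta,y):G(\theta,y)=x\}$ is convex. Then

$$H^2(\theta,\theta')=\mathbb P\big(G(\theta,y)\ne G(\theta',y)\big)\ge\frac12\sum_x|p(x|\theta)-p(x|\theta')|.$$

So (d) holds whenever the observed model is differentiable with non-singular Fisher information. With a prior as in (a) and under (b), the limit is (13).

The proof also computes the coefficient. Consider the multinomial logit model

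$$x=\operatorname{argmax}_{0\le b\le k}(\theta^b+y^b),$$

where $\theta^0=0$ and the $y^b$ are independent standard Gumbel variables. Write $p_b=p(b|\theta)$, and set $u_0=0$ and $u_j^0=0$. For $\eta>0$,

$$\psi_b(\eta)=\log\Big(p_b+\sum_{c\ne b}p_c\exp\big\{\eta\max_{0\le j\le l}(u_j^c-u_j^b)\big\}\Big).$$

It follows that

$$\Lambda(\theta)=\exp\Big(-\sum_{b\ne c}p_bp_c\max_{0\le j\le l}(u_j^c-u_j^b)\Big)=\mathbb P(u_1,\dots,u_l\in P),$$

where

$$P=\{u\in\mathbf R^k:\ p_bp_c(u^c-u^b)\le\tau_{bc}\ \text{ for all }b\ne c\},\qquad u^0=0,$$

and the $\tau_{bc}$ are independent standard exponential variables. Related random polytopes appear in the sampler of Jacob et al. [9]. By Lemma 5, $Q_h$ is the law of $1_P$, and

$$a(\theta)=\frac12\,\mathbb E\Big[\frac1{|P|}\int_Puu^\top du\Big].$$

For (2), the same calculation gives $P=[-\tau_1,\tau_2]$ and $a=1/2$. Since $J(\theta)=1/\{\theta(1-\theta)\}$, we recover the stochastic differential equation of [12].

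We close with two limits of these results. First, when directions degenerate at different rates, the variance of one step can give the wrong coefficient. Let $h=(h^1,h^2)\sim N(0,I_2)$, let $\tau$ be an independent standard exponential variable, and put

$$g(h)=h^1+\delta(h^2)^2/4,\qquad y=g(h)+\delta\tau.$$

The density of $(h,y)$ is log-concave. As $\delta\to0$, the variable $(h^2)^2/4+\tau$, of variance $9/8$, becomes independent of $y$. Hence $\mathbb E(h_1^1-h_0^1)^2\sim\frac94\delta^2$.

On the other hand, since the spectrum lies in $[0,1]$,

$$\mathbb E\{g(h_m)-g(h_0)\}^2\le2m\,\mathbb E\operatorname{Var}(g(h)|y)\le2m\delta^2.$$

The mean squared displacement of $h^1$ over $[t/\delta^2]$ steps is therefore at most $2t+o(1)$. The one-step formula would predict about $9t/4$ for small $t$.

Second, an i.i.d. log-concave model may be degenerate without satisfying (d). Theorem 2 still gives subsequential diffusion limits whenever its assumptions hold, but we do not know whether their coefficients must be constant.
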